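# A Short Proof of the Step Size Criterion for the Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Zhou proved that, under a positive variance assumption, the randomized sparse Kaczmarz method converges in mean square if and only if its step sizes tend to zero and have a divergent sum. They also proved that the root mean square errors are then not summable. We give a short, self-contained proof of this theorem. For sufficiency, the quadratic error bound at the center of the original analysis is replaced by an inequality with an additive error, which comes from one orthogonal projection. For necessity, a scalar inequality for soft-thresholding bounds each step size by two consecutive errors. A separate final section recovers the accompanying results on almost sure convergence and convergence rates.

**Key words.** randomized sparse Kaczmarz method, online learning, soft-thresholding, Bregman distance, error bound

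**AMS subject classifications.** 68Q32, 93E35

## 1. Introduction.

Online algorithms read one example at a time, which makes them suitable for large or streaming data sets. When the examples are noisy, convergence depends on the choice of step sizes. This paper concerns an online algorithm for sparse solutions of linear systems whose convergent step size sequences are known exactly. Our purpose is to simplify the proof of that characterization.

Fix $\lambda\ge0$, write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, and set

$$\Psi(w)=\lambda\|w\|_1+\tfrac12\|w\|^2,\qquad S_\lambda(s)=\operatorname{sgn}(s)\max(|s|-\lambda,0).$$

The function $S_\lambda$ acts on vectors coordinate by coordinate. The linearized Bregman iteration [1, 12] minimizes $\Psi$ over the solutions of a linear system by alternating a gradient step with $S_\lambda$. The sparse Kaczmarz method [6] uses one equation per step, and its randomized form converges linearly on consistent systems [7]. To treat noisy data, Lei and Zhou [3] introduced the following version.

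**Definition 1.** *Given examples $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ and step sizes $\eta_t>0$, the randomized sparse Kaczmarz method starts from $w_1=v_1=0$ and sets*

$$v_{t+1}=v_t-\eta_t(\langle w_t,x_t\rangle-y_t)x_t,\qquad w_{t+1}=S_\lambda(v_{t+1}).\tag{1.1}$$

The step sizes are deterministic, and the examples are independent copies of a random pair $(X,Y)$. With $C=\mathbb E[XX^\top]$, the target vector is

$$w^*=\arg\min_{w\in W^*}\Psi(w),\qquad W^*=\{w\in\mathbb R^d:Cw=\mathbb E[XY]\}.\tag{1.2}$$

The main theorem of [3] characterizes the step sizes for which $w_t\to w^*$ in mean square. It extends a result of Lin and Zhou [5] for $\lambda=0$. The difficulties are that $C$ may be singular and that $S_\lambda$ is not injective when $\lambda>0$.

Our proof rests on two observations. First, it is enough to bound the Bregman distance by a multiple of the excess generalization error *up to an additive $\varepsilon$*. Such a bound takes a few lines, and a second $\varepsilon$ absorbs the sampling noise. Second, on the support of $w^*$, the distance from $v_t$ to a fixed vector is at most a constant times $\|w_t-w^*\|$ on every sample path. This gives a single inequality that serves for all the necessity statements.

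## 2. Main results.

As in [3], we assume that $\|X\|\le R$ and $w^*\ne0$. We also assume $\mathbb E\|YX\|^2<\infty$. This is implicit in [3], where the least squares error is taken to be finite, and without it no iterate after the first has a finite second moment. Let $I$ be the support of $w^*$, and let $w(I)$ denote the restriction of a vector $w$ to $I$.

The following is Theorem 1 of [3]. Its sufficiency part is proved in section 4, without using (2.1), and the rest is proved in section 5.

**Theorem 1.** *Suppose that*

$$\sigma:=\inf_{w\in\mathbb R^d}\mathbb E\big\|(\langle w,X\rangle-Y)X(I)\big\|>0.\tag{2.1}$$

*Then $\mathbb E\|w_t-w^*\|^2\to0$ if and only if*

$$\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty.\tag{2.2}$$

*When these equivalent conditions hold,*

$$\sum_{t=1}^\infty\sqrt{\mathbb E\|w_t-w^*\|^2}=\infty.\tag{2.3}$$

For completeness, section 6 derives the other two theorems of [3]. Neither requires (2.1), and the proof of Theorem 1 uses nothing from that section.

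**Theorem 2.** *If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $w_t\to w^*$ almost surely.*

**Theorem 3.** *If $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$, then $\mathbb E\|w_t-w^*\|^2=O(t^{-\theta})$. There is also a constant $\alpha>0$ such that $\eta_t=\frac{2}{\alpha(t+1)}$ gives $\mathbb E\|w_t-w^*\|^2=O(t^{-1})$.*

The only complete earlier proof of Theorem 1 that we know is the one in [3]. Its sufficiency part depends on a quadratic error bound [3, Lemma 4] and a separate summation lemma. The error bound is obtained from Lagrange multipliers, a case analysis over sign patterns, and the linear regularity of polyhedra. Its necessity part conditions on the signs of two consecutive iterates, estimates the probabilities of the exceptional events, and uses a further case distinction and the quadratic error bound to reach (2.3). Our proof of Theorem 1 needs none of these steps.

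The quadratic error bound has other proofs, from the restricted strong convexity of Lai and Yin [2] in [7, Lemma 3.1], and from calmness and linear regularity in [8, Theorem 3.9]. It also underlies later work on independent noise [10, 11]. We dispense with it for Theorem 1.

The idea that a weaker bound can suffice has two close precedents. Schöpfer, Lorenz, Tondji, and Winkler [8, Lemma 3.8 and Theorem 4.2] use one for an extended Kaczmarz method. Their argument uses a multiplier and summable perturbations, whereas $\sum_t\eta_t^2$ may diverge here. For differentiable mirror maps, Lei and Zhou [4] assume a bound with a convex modulus, and their necessity proof requires $\nabla\Psi$ to be continuous at $w^*$. Both papers arrive at nonlinear recursions. The additive form used below passes directly through expectations and keeps the recursion linear.

## 3. Error decomposition and technical tools.

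As in [3], we track a Bregman distance and the excess generalization error. We regard the former as a function of $v_t$, following the dual interpretation of the linearized Bregman iteration in [12].

### 3.1. Bregman distance in the dual variable.

For $u,v\in\mathbb R^d$, define

$$D(u,v)=\Psi(u)-\langle u,v\rangle+\tfrac12\|S_\lambda(v)\|^2,\qquad F(v)=D(w^*,v).\tag{3.1}$$

This is a standard expression for the Bregman distance between $u$ and $S_\lambda(v)$; see [7, 8]. Put $w=S_\lambda(v)$ and $p=v-w$. By the definition of $S_\lambda$,

$$|p(i)|\le\lambda\ \text{ for all }i,\qquad p(i)=\lambda\operatorname{sgn}w(i)\ \text{ if }w(i)\ne0.\tag{3.2}$$

Substituting $v=w+p$ in (3.1) gives

$$D(u,v)=\tfrac12\|u-w\|^2+\sum_{i=1}^d\big(\lambda|u(i)|-p(i)u(i)\big).\tag{3.3}$$

By (3.2), the function $s\mapsto\lambda|s|-p(i)s$ is nonnegative, is $2\lambda$-Lipschitz, and vanishes at $s=w(i)$. Hence

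$$\tfrac12\|u-w\|^2\le D(u,v)\le\tfrac12\|u-w\|^2+2\lambda\sqrt d\,\|u-w\|.\tag{3.4}$$

### 3.2. Excess generalization error.

Let $Q(h)=\langle h,Ch\rangle=\mathbb E\langle h,X\rangle^2$. The quantity $Q(w-w^*)$ is twice the excess generalization error used in [3].

Let $V=(\ker C)^\perp$ be the range of $C$, and let $P$ be the orthogonal projection onto $V$. Since $Q$ vanishes on a basis of $\ker C$, we have $X\in V$ almost surely. Therefore $\mathbb E[XY]\in V$, so $W^*$ is nonempty and equals $w^*+\ker C$. By (1.1), we also have $v_t\in V$ almost surely.

As $w^*\neq0$, the matrix $C$ is nonzero. If $\mu$ is its smallest positive eigenvalue, then

$$\mu\|Ph\|^2\le Q(h)\le R^2\|h\|^2.\tag{3.5}$$

We work with three sequences of numbers:

$$a_t=\mathbb E F(v_t),\qquad r_t=\mathbb E Q(w_t-w^*),\qquad e_t=\sqrt{\mathbb E\|w_t-w^*\|^2}.$$

They are finite, because (1.1) shows inductively that $v_t$ is square integrable. By (3.4) and (3.5),

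$$e_t^2\le2a_t,\qquad r_t\le R^2e_t^2\le 2R^2a_t.\tag{3.6}$$

### 3.3. One-step progress and a relaxed error bound.

The first lemma is the usual one-step estimate for a stochastic gradient method. Write $\mathbb E_t$ for expectation conditional on the first $t-1$ examples, and put $b=\mathbb E\|(\langle w^*,X\rangle-Y)X\|^2<\infty$.

**Lemma 4.** *For every $t$,*

$$0\le\mathbb E_tF(v_{t+1})-F(v_t)+\eta_tQ(w_t-w^*)\le\eta_t^2\big(R^2Q(w_t-w^*)+b\big).\tag{3.7}$$

*Consequently,*

$$a_t-\eta_tr_t\le a_{t+1}\le a_t-\eta_t(1-R^2\eta_t)r_t+b\eta_t^2.\tag{3.8}$$

*Proof.* The derivative of $\frac12S_\lambda(s)^2$ is $S_\lambda(s)$, so $\nabla F(v)=S_\lambda(v)-w^*$. Since $S_\lambda$ is nondecreasing and $1$-Lipschitz, integration along a segment gives

$$0\le F(v')-F(v)-\langle S_\lambda(v)-w^*,v'-v\rangle\le\tfrac12\|v'-v\|^2.$$

Take $v=v_t$ and $v'=v_{t+1}=v_t-\eta_tg_t$, where

$$g_t=\langle w_t-w^*,x_t\rangle x_t+(\langle w^*,x_t\rangle-y_t)x_t.$$

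The second summand has mean zero by (1.2). Thus $\mathbb E_tg_t=C(w_t-w^*)$. Also $\frac12\mathbb E_t\|g_t\|^2\le R^2Q(w_t-w^*)+b$. Applying $\mathbb E_t$ yields (3.7), and taking full expectations yields (3.8). ∎

The second lemma, proved in the next section, takes the place of the quadratic error bound.

**Lemma 5.** *For $\varepsilon>0$, let $M_\varepsilon=\mu^{-1}\big(\frac12+\lambda^2d/\varepsilon\big)$. Then*

$$F(v)\le\varepsilon+M_\varepsilon\,Q(S_\lambda(v)-w^*)\qquad\text{for all }v\in V.$$

*In particular, $a_t\le\varepsilon+M_\varepsilon r_t$ for every $t$.*

Both directions of Theorem 1 end with the familiar fact that, for numbers $c_t\in[0,1)$,

$$\prod_t(1-c_t)=0\quad\Longleftrightarrow\quad\sum_tc_t=\infty.\tag{3.9}$$

## 4. Sufficiency of convergence in expectation.

To prove Lemma 5, we compare $w^*$ with the point of $W^*$ nearest to $S_\lambda(v)$. This comparison is a preliminary step in [3, Lemma 5], where it is derived with multipliers. In the form (3.1) it is immediate.

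*Proof of Lemma 5.* Let $w=S_\lambda(v)$, $h=P(w-w^*)$, and $u=w-h$. Then $u-w^*\in\ker C$. Hence $\Psi(w^*)\le\Psi(u)$ by (1.2), and $\langle w^*,v\rangle=\langle u,v\rangle$ because $v\in V$. From (3.1) and (3.4),

$$F(v)\le D(u,v)\le\tfrac12\|h\|^2+2\lambda\sqrt d\,\|h\|\le\varepsilon+\Big(\frac12+\frac{\lambda^2d}{\varepsilon}\Big)\|h\|^2.$$

Finally, $\|h\|^2\le\mu^{-1}Q(w-w^*)$ by (3.5). ∎

**Proposition 6.** *If (2.2) holds, then $a_t\to0$, and hence $e_t\to0$.*

*Proof.* Fix $\varepsilon>0$ and put $c_t=\eta_t/(2M_\varepsilon)$. Since $\eta_t\to0$, there is an index $s$ such that $R^2\eta_t\le\frac12$, $c_t<1$, and $b\eta_t^2\le\varepsilon c_t$ for all $t\ge s$. For these $t$, (3.8) and Lemma 5 give

$$a_{t+1}\le a_t-\tfrac12\eta_tr_t+b\eta_t^2\le a_t-c_t(a_t-\varepsilon)+\varepsilon c_t.$$

That is, $a_{t+1}-2\varepsilon\le(1-c_t)(a_t-2\varepsilon)$. Iterating, we obtain

$$a_{T+1}-2\varepsilon\le(a_s-2\varepsilon)\prod_{t=s}^T(1-c_t).$$

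The product tends to zero by (3.9). Thus $\limsup_t a_t\le2\varepsilon$ for every $\varepsilon>0$, and (3.6) finishes the proof. ∎

## 5. Necessity of convergence in expectation.

We follow [3] in restricting $v_t$ to $I$, but use a deterministic estimate in place of the probabilistic one there. Its scalar form is equivalent to an inequality that Lai and Yin [2] used to prove restricted strong convexity. Put

$$\kappa=\min_{i\in I}|w^*(i)|,\qquad L=1+\frac{2\lambda}{\kappa},\qquad \bar v=\big(w^*(i)+\lambda\operatorname{sgn}w^*(i)\big)_{i\in I}.$$

**Lemma 7.** *Every $v\in\mathbb R^d$ satisfies $\|v(I)-\bar v\|\le L\|S_\lambda(v)-w^*\|$.*

*Proof.* Let $w=S_\lambda(v)$ and $p=v-w$. For $i\in I$,

$$v(i)-\bar v(i)=\big(w(i)-w^*(i)\big)+\big(p(i)-\lambda\operatorname{sgn}w^*(i)\big).$$

If $w(i)w^*(i)>0$, the second term is zero by (3.2). Otherwise its absolute value is at most $2\lambda$, while $|w(i)-w^*(i)|\ge\kappa$. In both cases $|v(i)-\bar v(i)|\le L|w(i)-w^*(i)|$. ∎

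**Proposition 8.** *If (2.1) holds and $e_t\to0$, then (2.2) and (2.3) hold.*

*Proof.* The example $(x_t,y_t)$ is independent of $w_t$. So (2.1), the triangle inequality through $\bar v$, and Lemma 7 give

$$0<\sigma\eta_t\le\mathbb E\|v_{t+1}(I)-v_t(I)\|\le L(e_t+e_{t+1}).\tag{5.1}$$

This shows that $\eta_t\to0$. It also shows that two consecutive errors cannot both vanish. We may therefore choose $s$ such that $a_s\ge\frac12e_s^2>0$ and $2R^2\eta_t<1$ for all $t\ge s$.

By (3.8) and (3.6), $a_{t+1}\ge(1-2R^2\eta_t)a_t$. Iterating as in [3], we find

$$a_{T+1}\ge a_s\prod_{t=s}^T(1-2R^2\eta_t).$$

The left side tends to zero, because $a_t\le\frac12e_t^2+2\lambda\sqrt d\,e_t$ by (3.4). Hence the product tends to zero, and (3.9) gives $\sum_t\eta_t=\infty$. Summing (5.1) now gives $\sum_te_t=\infty$, which is (2.3). ∎

Propositions 6 and 8 together prove Theorem 1.

## 6. Almost sure convergence and convergence rates.

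Theorem 2 follows from Proposition 6 by the supermartingale argument of [3].

*Proof of Theorem 2.* For all large $t$ we have $R^2\eta_t\le1$. From that index on, (3.7) shows that $F(v_t)+b\sum_{k\ge t}\eta_k^2$ is a nonnegative supermartingale, so it converges almost surely. Its expectation tends to zero by Proposition 6, so the limit is zero by Fatou's lemma. Now apply (3.4). ∎

For the rates we do use the quadratic error bound of [3, 7], which is Lemma 5 without the additive error. It too has a short proof. We adapt the sign and compactness argument by which Stewart [9] bounded scaled projections.

**Lemma 9.** *There is $M>0$ such that $F(v)\le M\,Q(S_\lambda(v)-w^*)$ for all $v\in V$.*

*Proof.* By (3.2) and (3.4), $F(v)\to\infty$ as $\|v\|\to\infty$, so $F$ has a minimizer $v^*$ on $V$. The gradient $S_\lambda(v^*)-w^*$ then lies in $V^\perp=\ker C$. Lemma 5 gives $F(v^*)\le\varepsilon$ for every $\varepsilon>0$, so $S_\lambda(v^*)=w^*$ by (3.4).

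Consider the cone

$$K=\{h\in\mathbb R^d:\text{ some }u\in V\text{ satisfies }h(i)u(i)>0\text{ whenever }h(i)\ne0\}.$$

It is closed. Indeed, if $h_n\in K$ and $h_n\to h$, then for large $n$ the signs of $h_n$ and $h$ agree on the support of $h$, so a vector $u$ that serves for $h_n$ also serves for $h$. A nonzero $h\in K$ has $\langle h,u\rangle>0$ for some $u\in V$, so $h\notin\ker C$ and $Q(h)>0$. By compactness of the unit sphere, there is $c>0$ such that $Q(h)\ge c\|h\|^2$ on $K$.

Now let $v\in V$ and $w=S_\lambda(v)$. Since $S_\lambda$ is nondecreasing, the choice $u=v-v^*$ shows that $w-w^*\in K$. In the expression (3.3) for $F(v)$, the $i$th summand vanishes unless $i\in I$ and $w(i)w^*(i)\le0$. In that case it is at most $2\lambda|w^*(i)|\le\frac{2\lambda}\kappa|w(i)-w^*(i)|^2$. Therefore

$$F(v)\le L\|w-w^*\|^2\le\frac Lc\,Q(w-w^*).\qquad∎$$

*Proof of Theorem 3.* Put $\alpha=1/(2M)$. For either choice of step sizes, there is $s$ such that, for all $t\ge s$,

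$$R^2\eta_t\le\tfrac12,\qquad\alpha\eta_t\le1,\qquad\frac{\eta_{t+1}}{\eta_t}\ge1-\frac1{t+1}\ge1-\frac{\alpha\eta_t}2.$$

Let $B=\max\{a_s/\eta_s,\,2b/\alpha\}$. If $t\ge s$ and $a_t\le B\eta_t$, then (3.8) and Lemma 9 give

$$a_{t+1}\le(1-\alpha\eta_t)a_t+b\eta_t^2\le B\eta_t\Big(1-\frac{\alpha\eta_t}2\Big)\le B\eta_{t+1}.$$

By induction, $e_t^2\le2a_t\le2B\eta_t$ for all $t\ge s$. ∎
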